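\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Epiv}{\mathbb{E}_{\mathrm{piv}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cout}{\mathcal{C}_{\mathrm{out}}}

\title{A Short Analysis of Correlation Clustering\\ with a Noisy Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuroki, Miyauchi, Bonchi, and Chen showed that a threshold bandit followed by \textsf{KwikCluster} turns noisy similarity queries into a clustering of expected cost at most $5\cdot\OPT+\epsilon$, using an instance-dependent number of queries. We prove this theorem, for the same algorithm, from Hoeffding's inequality and two short counting arguments. The approximation guarantee of \textsf{KwikCluster} is not assumed. The resulting query bound is sharper than the original one and omits an additive term whose necessity had been left open. The same approach gives their fixed budget theorem with a smaller error probability.
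\end{abstract}

\section{Introduction}

Let $V=[n]$ with $n\ge2$, let $E=\binom V2$ and $m=|E|$, and let $s:E\to[0,1]$ measure similarity. We identify a clustering of $V$ with the set $\C\subseteq E$ of pairs that it keeps together. \emph{Correlation Clustering}~\cite{BBC} asks for a clustering that minimizes
\begin{equation}\label{eq:cost}
\cost_s(\C)=\sum_{e\in\C}(1-s(e))+\sum_{e\notin\C}s(e).
\end{equation}
Write $\OPT$ for the minimum. The algorithm \textsf{KwikCluster}~\cite{ACN} takes a graph $G\subseteq E$ and works in phases. In phase $r$ it draws a uniformly random \emph{pivot} from the set $V_r$ of unclustered elements, and forms a cluster from the pivot and its neighbors in $V_r$. For $G=\{e:s(e)>1/2\}$, its expected cost is at most $5\cdot\OPT$.

Kuroki et al.~\cite{KMBC} considered the case in which $s$ can be seen only through noisy queries. Their main result, Theorem~1 of~\cite{KMBC}, concerns an algorithm \textsf{KC-FC} that learns a graph and runs \textsf{KwikCluster} on it. Their proof has two parts. For the cost, it constructs a perturbed similarity function and applies the weighted analysis of~\cite{ACN} to it. For the number of queries, it adapts the analysis of good arm identification in~\cite{Kano}. This paper replaces each part by a direct count.

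\subsection{Our contributions}

\begin{itemize}
\item We prove the fixed confidence theorem of~\cite{KMBC} with Hoeffding's inequality as the only external result (Theorem~\ref{thm:fc}). One count of triangles gives both the factor $5$ and the effect of estimation errors. One count of iterations bounds the queries on every sample path. The complete proof is in Appendices~\ref{app:basic}--\ref{app:sample}.
\item In our query bound, the contribution of a pair depends on its own gap and not on the gaps of other pairs. The bound implies the original one and can be smaller by a factor of order $n^4/\epsilon^2$.
\item The same count of triangles proves the fixed budget theorem of~\cite{KMBC} (Theorem~\ref{thm:fb}).
\end{itemize}

\subsection{Related work}

\paragraph{Correlation clustering with noisy input.}
The model and the algorithms studied here are due to Kuroki et al.~\cite{KMBC}, whose proofs are the only earlier ones we know. Ostovari and Zarei~\cite{OZ} obtain the factor $3$ with a different rule, which joins $u$ to a pivot $p$ with probability $s(p,u)$. One Bernoulli query implements that rule, but the guarantee then averages over the oracle's noise as well.

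\paragraph{Analyses of pivoting.}
Charging the mistakes of a pivot to bad triangles goes back to Ailon, Charikar, and Newman~\cite{ACN}; see van Zuylen and Williamson~\cite{vZW} for a phase-by-phase version. Ailon and Mohri~\cite{AM} proved that the expected distance from the output of QuickSort to any fixed ranking is at most twice the distance from its input to that ranking. Ailon and Liberty~\cite{AL} studied guarantees of this kind for clustering. Our inequality~\eqref{eq:dist} is the clustering form of the Ailon--Mohri bound, and we claim no novelty for it. We give it a short proof and combine it with the rounding of weights to signs, a reduction due to Bansal, Blum, and Chawla~\cite{BBC}.

\paragraph{Multi-armed bandits.}
The sampling routine of~\cite{KMBC} builds on Kano et al.~\cite{Kano}. Up to constants, the gaps in our bound are those used by Locatelli et al.~\cite{LGC} for threshold bandits. Our count of iterations follows a pattern from the analysis of LUCB~\cite{LUCB}: if the algorithm makes no progress, then one of the two selected arms has too few samples.

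\section{Problem statements}

The pairs in $E$ are also called \emph{arms}. The $k$-th query of $e$ returns $X_k(e)$, a Bernoulli variable with mean $s(e)$, and all these variables are independent.\footnote{As in~\cite{KMBC}, $R$-sub-Gaussian feedback changes only constants. Multiplying $\rad_k$ below by $2R$ preserves~\eqref{eq:tail}, the constant in $k_e$ then depends on $R$, and the exponents in Theorem~\ref{thm:fb} are divided by $4R^2$.} We regard the whole table $(X_k(e))$ as drawn in advance, and write $\widehat s_{e,k}$ for the mean of $X_1(e),\dots,X_k(e)$. The symbol $\Epiv$ denotes expectation over the pivots with the table fixed. The output $\Cout$ is \emph{$(5,\epsilon)$-approximate} if
\[
\Epiv[\cost_s(\Cout)]\le5\cdot\OPT+\epsilon .
\]

\begin{problem}[Fixed confidence setting]
Given $\delta\in(0,1)$ and $\epsilon>0$, produce a $(5,\epsilon)$-approximate output with probability at least $1-\delta$, using a small number $T$ of queries.
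\end{problem}

\begin{problem}[Fixed budget setting]
Given $T$ and $\epsilon>0$, use at most $T$ queries and make the probability of a $(5,\epsilon)$-approximate output large.
\end{problem}

The displayed formula in Theorem~1 of~\cite{KMBC} omits the expectation over pivots, although the introduction and the proof of that paper both include it. The remark in Section~\ref{sec:fc} shows that it is necessary for \textsf{KC-FC}, and how to remove it by changing the last step.

We write $\Delta_e=|s(e)-1/2|$ and $\Delta_{\min}=\min_e\Delta_e$. Logarithms are natural, and $\sd$ is the symmetric difference.

\section{Fixed confidence setting}\label{sec:fc}

\paragraph{Algorithm details.}
Put $\epsilon'=\epsilon/(12m)$. The sampling routine of~\cite{KMBC} is specified for $\epsilon'<1/2$, so we assume $\epsilon<6m$. This loses nothing, because every clustering costs at most $m$. Define
\[
\rad_k=\sqrt{\frac{\log(4mk^2/\delta)}{2k}},\qquad
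I_{e,k}=[\,\widehat s_{e,k}-\rad_k,\ \widehat s_{e,k}+\rad_k\,].
\]
When $e$ has been queried $k$ times, $\LCB(e)$ and $\UCB(e)$ denote the left and right endpoints of $I_{e,k}$. The algorithm \textsf{KC-FC} is as follows; steps 1 and 2 are the routine \textsf{TB-HS} of~\cite{KMBC}.

\begin{enumerate}
\item Query every arm once. Make all arms active and set $\widehat G=\emptyset$.
\item While some arm is active:
\begin{enumerate}
\item select an active arm $g$ of largest $\LCB$ and an active arm $b$ of smallest $\UCB$ (possibly $g=b$);
\item query $g$, query $b$, and update their intervals;
\item if $\LCB(g)\ge1/2-\epsilon'$, add $g$ to $\widehat G$ and deactivate it;
\item if $\UCB(b)\le1/2+\epsilon'$, deactivate $b$.
\end{enumerate}
\item Return the output $\Cout$ of \textsf{KwikCluster} on $\widehat G$.
\end{enumerate}

\paragraph{Analysis.}
For each arm define
\[
w_e=\max\Big\{\Delta_e,\frac{\epsilon'}2\Big\},\qquad
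k_e=\Big\lceil\frac{100}{w_e^2}\log\frac{n}{\delta w_e}\Big\rceil .
\]
The gaps used in~\cite{KMBC} are $\tilde\Delta_e=\Delta_e+\min\{\epsilon'-\Delta_{\min},\,\epsilon'/2\}$.

\begin{theorem}\label{thm:fc}
With probability at least $1-\delta$, \textsf{KC-FC} satisfies both
\[
\Epiv[\cost_s(\Cout)]\le5\cdot\OPT+\frac\epsilon3
\qquad\text{and}\qquad
T\le3\sum_{e\in E}k_e .
\]
Moreover $\E[T]\le3\sum_ek_e$, and
\begin{equation}\label{eq:old}
\sum_{e\in E}k_e=O\Bigg(\sum_{e\in E}\frac1{\tilde\Delta_e^2}
\log\bigg(\frac n{\tilde\Delta_e^2\delta}\log\frac n{\tilde\Delta_e^2\delta}\bigg)\Bigg).
\end{equation}
On the same event, and in expectation, the running time is polynomial in $n$, $1/\epsilon$, and $\log(1/\delta)$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that $\widehat G$ differs from an optimal clustering on $f$ pairs. The optimum pays about $1/2$ or more for each of them, so $f$ is at most about $2\cdot\OPT$. Counting triangles shows that $\Cout$ differs from the optimum on at most $2f$ pairs on average. Its expected cost is therefore at most about $(1+2\cdot2)\cdot\OPT$.

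For the queries, the intervals of an arm $e$ stay within distance $w_e$ of $s(e)$ after about $k_e$ samples. If both selected arms have reached that stage, one of them is deactivated. Appendix~\ref{app:fc} gives the complete proof.
\end{proof}

\paragraph{Comparison with the existing analysis.}
The proof uses no perturbed instance, no packing linear program, and no inequality about weighted triangles. The weights enter only through a comparison with $1/2$, one pair at a time. The query analysis separates into a deterministic count and one tail estimate, and neither involves $\Delta_{\min}$.

The count also covers a case that the original argument passes over. That argument bounds the queries of an arm with $s(e)\ge1/2$ by the number of sample sizes at which its $\LCB$ is too small. However, the arm can be selected as $b$, and it is then queried without its $\LCB$ being tested. Lemma~\ref{lem:count} treats the two selected arms together.

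\paragraph{Statistical efficiency.}
The bound in~\cite{KMBC} is the right side of~\eqref{eq:old} plus $O(n^2/\max\{\Delta_{\min},\epsilon'/2\}^2)$, and its authors ask whether this extra term is needed. Theorem~\ref{thm:fc} shows that it is not. The first term improves as well. If $\epsilon\le1$ and every $\Delta_e$ equals $1/4$, then $\tilde\Delta_e=\epsilon'$. The sum on the right of~\eqref{eq:old} is then $\Omega(n^6\epsilon^{-2}\log(n/\delta))$, whereas $\sum_ek_e=O(n^2\log(n/\delta))$.

\paragraph{Remark.}
For \textsf{KC-FC}, the guarantee is false without $\Epiv$. Take $n=20$, $\epsilon=1$, and $\delta=0.01$, and let $s$ be the indicator of a spanning star. The answers are deterministic, $\widehat G$ is the star, and singletons show that $\OPT\le19$. With probability $1/20$ the center is the first pivot, and the cost is $\binom{19}2=171>5\cdot19+1$.

The realized cost can be bounded with the same queries if step 3 uses a stronger offline algorithm. Cohen-Addad, Lee, and Newman~\cite[Theorem~1.1 and Section~8]{CLN} give a deterministic polynomial-time algorithm that, for any graph $G$, finds a clustering $\C$ with $|\C\sd G|$ at most twice the minimum. Neither of our theorems uses this result.

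\begin{proposition}\label{prop:real}
If step 3 applies that algorithm to $\widehat G$, then $\Pr[\cost_s(\Cout)\le5\cdot\OPT+\epsilon]\ge1-\delta$.
\end{proposition}

\section{Fixed budget setting}

\paragraph{Algorithm.}
The algorithm \textsf{KC-FB} of~\cite{KMBC} starts with $V_1=V$ and $\tau_1=\lfloor T/m\rfloor$. We assume $T\ge m$, so that its empirical means are defined. In phase $r$ it draws a uniform pivot from $V_r$, and queries each pair between the pivot and the rest of $V_r$ exactly $\tau_r$ times. The new cluster consists of the pivot and the elements whose empirical mean exceeds $1/2$. With $m_r=\binom{|V_r|}2$, it then sets
\begin{equation}\label{eq:tau}
\tau_{r+1}=\tau_r+\bigg\lfloor\frac{\tau_r\,\big(m_r-m_{r+1}-(|V_r|-1)\big)}{m_{r+1}}\bigg\rfloor .
\end{equation}
If $m_{r+1}=0$, no pair remains and we put $\tau_{r+1}=\tau_r$.

\paragraph{Analysis.}
Let $E_\epsilon=\{e:\Delta_e\le\epsilon\}$, and put
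\[
\gamma=\frac{\epsilon}{6\max\{1,|E_\epsilon|\}},\qquad
\lambda=\max\{\gamma,\Delta_{\min}\}.
\]
Since $E_\epsilon=E$ for $\epsilon\ge1/2$, the number $\lambda$ equals the minimal gap $\Delta_{\min,\epsilon}$ of~\cite{KMBC} for every $\epsilon>0$.

\begin{theorem}\label{thm:fb}
\textsf{KC-FB} makes at most $T$ queries and takes time $O(T+n^2)$. Its output fails to be $(5,\epsilon)$-approximate with probability at most
\[
2m\exp\big(-2\lfloor T/m\rfloor\lambda^2\big)\le n^2\exp\big(-2T\lambda^2/n^2\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
With the table fixed, \textsf{KC-FB} is \textsf{KwikCluster} on a graph that may change between phases. The count of triangles works one phase at a time, so it still applies. A maximal form of Hoeffding's inequality controls all the graphs at once. Appendix~\ref{app:fb} gives the complete proof.
\end{proof}

Theorem~2 of~\cite{KMBC} is the second of these bounds with the prefactor $2n^3$ in place of $n^2$.

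\section{Conclusions}

Both guarantees of~\cite{KMBC} follow from concentration and elementary counting, and the direct proofs give better bounds for the unchanged algorithms. We have not addressed lower bounds. In particular, we do not know the optimal instance-dependent number of queries for a polynomial-time learner.

\appendix

\section{Analysis of \textsf{KC-FC}}\label{app:fc}

\subsection{Basic lemma}\label{app:basic}

\begin{lemma}[Hoeffding~\cite{H}]
For every $e\in E$, $k\ge1$, and $x>0$, we have $\Pr[\,|\widehat s_{e,k}-s(e)|\ge x\,]\le2\exp(-2kx^2)$.
\end{lemma}

In particular, for $c>0$,
\begin{equation}\label{eq:tail}
\Pr\big[\,|\widehat s_{e,k}-s(e)|\ge c\cdot\rad_k\,\big]\le2\Big(\frac{\delta}{4mk^2}\Big)^{c^2}.
\end{equation}
Let $\mathcal E$ be the event that $s(e)\in I_{e,k}$ for all $e$ and $k$. By~\eqref{eq:tail} with $c=1$, it fails with probability at most $\sum_k\delta/(2k^2)<\delta$.

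\subsection{Approximation guarantee}

A graph $G$ is \emph{wrong} on $e$ if $e\in G$ and $s(e)<1/2$, or if $e\notin G$ and $s(e)>1/2$. Let $\err(G)$ be the sum of $\Delta_e$ over these pairs.

\begin{lemma}[Approximation guarantee]\label{lem:approx}
For every graph $G$, the output $\C$ of \textsf{KwikCluster} on $G$ satisfies
\[
\Epiv[\cost_s(\C)]\le5\cdot\OPT+4\,\err(G).
\]
\end{lemma}

\begin{proof}
Let $\C^*$ be optimal for $s$, and put $F=\C^*\sd G$ and $D=\C\sd G$. A pair $e\in F$ costs $\C^*$ exactly $1/2-\Delta_e$ if $G$ is wrong on it, and at least $1/2$ otherwise. Hence
\begin{equation}\label{eq:F}
|F|\le2\cdot\OPT+2\,\err(G).
\end{equation}

Call a triangle \emph{bad} if exactly two of its pairs are in $G$. A pair is \emph{decided} in the first phase that removes one of its endpoints. Pairs containing the pivot are decided in agreement with $G$. Any other pair in $V_r$ is decided against $G$ in phase $r$ exactly when it is a non-edge between two neighbors of the pivot, or an edge between a neighbor and a non-neighbor. That is, it enters $D$ exactly when it forms a bad triangle with the pivot.

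Thus, given the earlier phases, each bad triangle in $V_r$ contributes each of its three pairs to $D$ with probability $1/|V_r|$. At least one of the three is in $F$, because the clustering $\C^*$ cannot contain exactly two pairs of a triangle. Summing over triangles and phases gives
\begin{equation}\label{eq:tri}
\Epiv|D\setminus F|\le2\,\Epiv|D\cap F|.
\end{equation}
Since $\C\sd\C^*=D\sd F$, it follows that
\begin{equation}\label{eq:dist}
\Epiv|\C\sd\C^*|=|F|+\Epiv|D\setminus F|-\Epiv|D\cap F|\le|F|+\Epiv|D\cap F|\le2|F|.
\end{equation}
Finally, $\cost_s(\C)\le\OPT+|\C\sd\C^*|$ by~\eqref{eq:cost}. Now apply~\eqref{eq:dist} and~\eqref{eq:F}.
\end{proof}

\subsection{Sample complexity analysis and proof of Theorem~\ref{thm:fc}}\label{app:sample}

Let $W_e$ be the open interval $(s(e)-w_e,\ s(e)+w_e)$. If $\Delta_e\ge\epsilon'/2$, it lies strictly on one side of $1/2$. Otherwise it lies inside $(1/2-\epsilon',\,1/2+\epsilon')$. Let $K_e$ be the least $k\ge1$ such that $I_{e,j}\subseteq W_e$ for all $j\ge k$, with $K_e=\infty$ if there is none.

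\begin{lemma}[Sample complexity]\label{lem:count}
For every table of answers, $T\le m+2\sum_eK_e$.
\end{lemma}

\begin{proof}
At most $m$ iterations deactivate an arm. At most $\sum_e(K_e-1)$ iterations select an arm $e$ that has so far been queried fewer than $K_e$ times. It suffices to show that there are no other iterations.

In any other iteration, the intervals of $g$ and $b$ lie in $W_g$ and $W_b$ both before and after the queries, and both tests fail. So $W_g$ contains a point below $1/2-\epsilon'$, which forces all of $W_g$ to lie below $1/2$. Likewise, all of $W_b$ lies above $1/2$. Then $\LCB(g)<1/2<\LCB(b)$ held when the arms were selected, contradicting the choice of $g$.
\end{proof}

\begin{lemma}\label{lem:K}
We have $K_e\le k_e$ on $\mathcal E$, and $\E[K_e]\le k_e+1$.
\end{lemma}

\begin{proof}
Let $L=\log(n/(\delta w_e))$, which exceeds $1$ because $w_e\le1/2$. For $k\ge k_e$, put $y=kw_e^2\ge100L$. Then
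\[
\frac{\rad_k^2}{w_e^2}\le\frac{\log(2nk/\delta)}{y}\le\frac{2L+\log y}{y}\le\frac{2+\log100}{100}<\frac19 .
\]
For such $k$, therefore, $I_{e,k}\not\subseteq W_e$ implies $|\widehat s_{e,k}-s(e)|\ge w_e-\rad_k>2\,\rad_k$. This cannot happen on $\mathcal E$, which proves the first claim. For the second, note that $K_e\le k_e+\sum_{k\ge k_e}k\cdot\mathbf 1[I_{e,k}\not\subseteq W_e]$. By~\eqref{eq:tail} with $c=2$, the sum has expectation at most $\sum_k2k(4k^2)^{-4}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fc}]
Lemmas~\ref{lem:count} and~\ref{lem:K} bound $T$ by $m+2\sum_e(k_e+1)\le3\sum_ek_e$, both on $\mathcal E$ and in expectation.

On $\mathcal E$, each arm in $\widehat G$ passed test (c), so it has $s(e)\ge1/2-\epsilon'$. Each other arm passed test (d), so it has $s(e)\le1/2+\epsilon'$. Hence $\err(\widehat G)\le m\epsilon'=\epsilon/12$, and Lemma~\ref{lem:approx} gives the cost bound.

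For~\eqref{eq:old}, observe that $0<\tilde\Delta_e\le\Delta_e+\epsilon'/2\le\min\{2w_e,\,3/4\}$. Thus $z=n/(\tilde\Delta_e^2\delta)$ exceeds $3$, and $n/(\delta w_e)\le2z\le z^2$. It follows that
\[
\frac1{w_e^2}\log\frac n{\delta w_e}\le\frac8{\tilde\Delta_e^2}\log z\le\frac8{\tilde\Delta_e^2}\log(z\log z).
\]
Each iteration takes time $O(m)$, and step 3 takes time $O(n^2)$. Since $w_e\ge\epsilon/(24m)$, the claim on the running time follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}

\begin{proof}
Define $F$ and $D$ as in Lemma~\ref{lem:approx}, with $G=\widehat G$ and $\C=\Cout$. The offline guarantee gives $|D|\le2|F|$. On a pair outside $F$, the output pays more than $\C^*$ only if the pair is in $D$, and then by at most $1$. On a pair $e\in F$, it pays more only if $\widehat G$ is wrong on $e$, and then by $2\Delta_e$. By~\eqref{eq:F},
\[
\cost_s(\Cout)\le\OPT+2|F|+2\,\err(\widehat G)\le5\cdot\OPT+6\,\err(\widehat G).
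\]
On $\mathcal E$ the last term is at most $\epsilon/2$.
\end{proof}

\section{Analysis of \textsf{KC-FB}}\label{app:fb}

\subsection{A random event and its probability}

\begin{lemma}\label{lem:max}
Let $\mathcal A$ be the event that $|\widehat s_{e,k}-s(e)|<\lambda$ for all $e\in E$ and all $k\ge\tau_1$. Then $\Pr[\mathcal A]\ge1-2m\exp(-2\tau_1\lambda^2)$.
\end{lemma}

\begin{proof}
Hoeffding's lemma~\cite{H} states that $\E\exp(\theta(X-\E X))\le\exp(\theta^2/8)$ for $X\in[0,1]$ and real $\theta$. Hence
\[
M_k=\exp\big(4\lambda k(\widehat s_{e,k}-s(e))-2\lambda^2k\big),\qquad M_0=1,
\]
is a nonnegative supermartingale. By Ville's maximal inequality, it ever reaches a level $a>0$ with probability at most $1/a$. If $\widehat s_{e,k}-s(e)\ge\lambda$ for some $k\ge\tau_1$, then $M_k\ge\exp(2\tau_1\lambda^2)$. The lower tail is symmetric, and a union bound finishes the proof.
\end{proof}

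\subsection{Guarantee of the output}

Fix the table and let $G_r=\{e\in\binom{V_r}2:\widehat s_{e,\tau_r}>1/2\}$. A pair is queried in at most one phase, so phase $r$ of \textsf{KC-FB} is a phase of \textsf{KwikCluster} on $G_r$. Let $G$ consist of the pairs that belong to $G_r$ in the phase $r$ in which they are decided. This graph depends on the pivots.

\begin{lemma}\label{lem:vary}
$\Epiv[\cost_s(\Cout)]\le5\cdot\OPT+4\,\Epiv[\err(G)]$.
\end{lemma}

\begin{proof}
Put $F=\C^*\sd G$ and $D=\Cout\sd G$. Inequality~\eqref{eq:F} holds for every sequence of pivots. The pairs that enter $D$ in phase $r$ are those forming a bad triangle of $G_r$ with the pivot. Such a pair is decided in phase $r$, so it is in $F$ exactly when it is in $\C^*\sd G_r$.

The graph $G_r$ is determined before the pivot of phase $r$ is drawn, and each of its bad triangles has a pair in $\C^*\sd G_r$. The count that proved~\eqref{eq:tri} therefore applies unchanged. So~\eqref{eq:dist} holds with $\Epiv|F|$ in place of $|F|$, and the proof ends as in Lemma~\ref{lem:approx}.
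\end{proof}

\subsection{Proof of Theorem~\ref{thm:fb}}

\begin{proof}
Removing the pivot alone removes $|V_r|-1$ pairs, so the numerator in~\eqref{eq:tau} is nonnegative and $\tau_r\ge\tau_1$ for all $r$. The update also gives
\[
\tau_r(|V_r|-1)\le\tau_rm_r-\tau_{r+1}m_{r+1}.
\]
Summing over $r$ bounds the number of queries by $\tau_1m\le T$. The remaining work takes time $O(n^2)$.

Suppose that $\mathcal A$ holds and that $G$ is wrong on a pair $e$ decided in phase $r$. Then $\Delta_{\min}\le\Delta_e\le|\widehat s_{e,\tau_r}-s(e)|<\lambda$. This forces $\lambda=\gamma$, so $\Delta_e<\gamma$ and $e\in E_\epsilon$. Therefore $\err(G)\le\gamma|E_\epsilon|\le\epsilon/6$ for every sequence of pivots, and the output is $(5,\epsilon)$-approximate by Lemma~\ref{lem:vary}.

Lemma~\ref{lem:max} now gives the first bound on the error probability. The second follows from $2m\le n^2$ and $\lfloor T/m\rfloor\ge T/(2m)$.
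\end{proof}

\end{document}
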